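\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\bias}{\operatorname{bias}}
\newcommand{\wh}{\widehat}

\title{\bf Complex Zeros and the Optimal Rate for the Low-dimensional Projection in Nonsparse Generalized Linear Models with Streaming Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online debiasing in a generalized linear model (GLM) relies on a low-dimensional projection, which is a rescaled row of the inverse information matrix. We determine how well it can be estimated when the regression coefficient is not sparse. We consider canonical GLMs with known dispersion, under the boundedness and eigenvalue conditions of the online debiased lasso. There are $N$ observations and $p\ge N^4$ covariates, the coefficient may have $N$ or more nonzero entries, and the projection has at most $s_r$. For every natural exponential family, the minimax $\ell_1$ error has order $\sqrt{s_r}\,\omega(\sqrt{s_r\log p/N})$ whenever this quantity is below a small constant. Here $\omega$ measures how well a single response can estimate its own variance. A one-pass method attains this rate from summary statistics that contain no parameter estimate. For count families with geometric tails, the exponent of $\omega$ is a harmonic measure evaluated at a complex zero of the generating function. Poisson regression has the linear-model rate, whereas zero-truncated Poisson regression has no polynomial rate. Zero-truncated negative binomial regression has the linear-model rate on every compact range of means if and only if its size parameter is at most six.
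\end{abstract}

\noindent{\it Keywords:} Harmonic measure, information matrix, minimax lower bound, online debiased lasso, summary statistics.

\section{Introduction}

When observations arrive in a stream and are then discarded, all later inference rests on the summaries that were kept. In a linear model, the Gram matrix is one of these summaries, and it can be accumulated without knowing anything about the coefficient $\beta^0$. Its counterpart in a GLM is the information matrix, in which each observation carries a weight that depends on $\beta^0$. Renewable estimation (Luo and Song, 2020) evaluates that weight at the estimate available when the observation arrives.

In high dimensions, the information matrix enters inference through the weighted projection $\gamma_r^0$ of the $r$-th covariate on the others (Zhang and Zhang, 2014; van de Geer et al., 2014; Ning and Liu, 2017). Let $s_0$ and $s_r$ be the sparsities of $\beta^0$ and $\gamma_r^0$. In the linear model, the nodewise lasso satisfies
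\begin{equation}\label{eq:target}
\|\wh\gamma_r-\gamma_r^0\|_1\le Cs_r\sqrt{\log p/N}
\end{equation}
for every $s_0$. This is one reason why a sparse projection can replace a sparse coefficient in linear-model inference (Bradic, Fan and Zhu, 2022). For GLMs, Theorem 3.2 of van de Geer et al. (2014) has an additional term that grows with $s_0$.

Luo, Han, Lin and Huang (2021) introduced the online debiased lasso (ODL) for GLMs. Their Theorem 2 asserts \eqref{eq:target} with no additional term, under the sample size condition $N\gtrsim s_0^2s_r^2\log p$. Han et al. (2024) later reduced the storage needed for online debiasing. Gao et al. (2026) and Ham, Yu and Jacobson (2026) developed corrected renewable updates. These methods all start from an estimate of a sparse $\beta^0$. We are not aware of a published result giving the optimal rate for $\gamma_r^0$ when such an estimate is unavailable.

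This leaves three questions. (i) For which responses can $s_0$ be removed from the sample size condition as well as from the bound? (ii) What is the best rate for the other responses? (iii) Which summaries achieve it? Our contributions are as follows.
\begin{enumerate}
\item[(i)] For every natural exponential family, we give matching upper and lower bounds under the design conditions of ODL. The lower bound applies to all estimators, including offline ones, once $s_0\ge N$ and $p\ge N^4$. In that range, \eqref{eq:target} is attainable exactly when the variance of the response has a square-integrable unbiased estimator based on one observation.
\item[(ii)] We connect the optimal rate to the simple complex zeros of the moment generating function. We obtain the exact exponent for count families with geometric tails. For count families with factorial tails and a simple zero, we obtain the exact logarithmic asymptotics.
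\item[(iii)] The optimal rate is achieved by a Gram matrix together with a second Gram matrix whose weights depend only on the responses and their positions in the stream. We also show that in Poisson regression, with a sufficiently large lasso tuning constant, the plug-in summaries of ODL cannot give \eqref{eq:target}, even under the sample size condition above.
\end{enumerate}

Several ingredients come from earlier work. Unbiased estimators of the variance from one response were used by Chen and Storey (2015) and studied by Chen (2015), who called them reduction functions. For a single linear functional of a mixing distribution, van der Vaart (1991) linked regular estimation to unbiased estimation. The duality between bias--variance bounds and testing bounds goes back to Donoho and Liu (1991) and Juditsky and Nemirovski (2009). The version closest to ours is that of Polyanskiy and Wu (2019), who, following Polyanskiy, Suresh and Wu (2017), also evaluate such bounds by complex analysis. Our approximation argument is the interpolation method of Walsh (1938). Our lower bound combines a hidden non-Gaussian direction, as in Diakonikolas, Kane and Stewart (2017), with a random support, as in Ingster, Tsybakov and Verzelen (2010). What is new here is the embedding of the mixture problem in a correctly specified GLM with an exactly sparse projection, the sharp dependence on $s_r$ and $p$, and the role of the simple zeros.

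Section~\ref{sec:method} describes the model and the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:examples} applies them to particular families. Section~\ref{sec:discussion} discusses their limits. The proofs are in the Appendix.

\subsection{Notation}
The subscript $-r$ deletes coordinate $r$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. A random sign is uniform on $\{-1,1\}$. For a signed measure $\nu$, we write $\nu(f)=\int f\,d\nu$, and $\|\nu\|_1$ is the total mass of $|\nu|$. Positive constants $c,C,c_0,C_0,\dots$ depend only on the response family and on the quantities $I$ and $K$ introduced below, unless stated otherwise.

\section{Methodology}\label{sec:method}

Let $\rho$ be a measure on $\R$ that is not concentrated at one point. Suppose that the set on which $L(\theta)=\int e^{\theta y}\rho(dy)$ is finite has a nonempty interior $(a_-,a_+)$. Put
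\[
\psi=\log L,\qquad P_\theta(dy)=e^{\theta y-\psi(\theta)}\rho(dy),\qquad g=\psi',\qquad V=\psi''.
\]
Thus $g(\theta)$ and $V(\theta)$ are the mean and variance of $P_\theta$. Fix a nondegenerate compact interval $I=[\theta_-,\theta_+]\subset(a_-,a_+)$. Let $v_->0$ and $v_+$ be the minimum and maximum of $V$ on $I$.

Batches $\mD_1,\dots,\mD_b$ of sizes $n_1,\dots,n_b$ arrive in turn. Write $N_j=n_1+\dots+n_j$ and $N=N_b$. The observations are independent copies of $(x,y)\in\R^p\times\R$, where $y\mid x\sim P_{x^\top\beta^0}$. Define
\[
\Sigma=\E(xx^\top),\qquad J=\E\{V(x^\top\beta^0)xx^\top\},\qquad \gamma_r^0=J_{-r,-r}^{-1}J_{-r,r}.
\]

\subsection{Plug-in summary statistics}
Starting from $\widetilde J^{(0)}=0$, ODL computes
\begin{align}
\wh\beta^{(j)}&=\arg\min_\beta\Big[\frac1{N_j}\sum_{i\in\mD_j}\{\psi(x_i^\top\beta)-y_ix_i^\top\beta\}\notag\\
&\hspace{25mm}+\frac1{2N_j}(\beta-\wh\beta^{(j-1)})^\top\widetilde J^{(j-1)}(\beta-\wh\beta^{(j-1)})+\lambda_j\|\beta\|_1\Big],\label{eq:odl}\\
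\widetilde J^{(j)}&=\widetilde J^{(j-1)}+\sum_{i\in\mD_j}V(x_i^\top\wh\beta^{(j)})x_ix_i^\top.\notag
\end{align}
It then estimates $\gamma_r^0$ by a nodewise lasso applied to $\widetilde J^{(j)}$. The normalization of the quadratic term will play no role below.

\subsection{Parameter-free summary statistics}
We replace the plug-in weight by a function $\varphi$ of the response. Let $\bar P=(P_{\theta_-}+P_{\theta_+})/2$, and let $\|\cdot\|$ be the norm of $L_2(\bar P)$. Define
\begin{equation}\label{eq:omega}
\bias(\varphi)=\max_{\theta\in I}|\E_\theta\varphi(y)-V(\theta)|,\qquad
\omega(\delta)=\inf_{\varphi\in L_2(\bar P)}\{\bias(\varphi)+\delta\|\varphi\|\}.
\end{equation}
We call $\varphi\in L_2(\bar P)$ a \emph{reduction function} if $\bias(\varphi)=0$.

Since $e^{\theta y}\le e^{\theta_-y}+e^{\theta_+y}$, we have $dP_\theta/d\bar P\le C$ for $\theta\in I$. In particular, $v_-\le\bias(\varphi)+C\|\varphi\|$. Together with the definition, this gives
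\begin{equation}\label{eq:props}
\omega(\delta)\ge c\min(\delta,1),\qquad \omega(\delta)/\delta\ \text{ is nonincreasing in }\delta.
\end{equation}

Let $s_r\ge1$ be a given bound on the sparsity of $\gamma_r^0$, and put $\delta_i=\sqrt{s_r\log p/i}$. Choose $\varphi_i$ such that $\bias(\varphi_i)+\delta_i\|\varphi_i\|\le2\omega(\delta_i)$. This choice uses no data. If a reduction function exists, one may instead use a fixed one for all $i$. Set
\[
W_i=\varphi_i(y_i)\,1\big\{|\varphi_i(y_i)|\le\|\varphi_i\|\sqrt{i/\log p}\big\},\qquad
\wh J=\frac1N\sum_{i=1}^NW_ix_ix_i^\top,\qquad
\wh\Sigma=\frac1N\sum_{i=1}^Nx_ix_i^\top.
\]

\subsection{Algorithm}
Write $\omega_N=\omega(\delta_N)$, and let $C_1$ be a large constant. Each batch is processed in two steps.
\begin{itemize}
\item Step 1: add its terms to the two sums above and discard the batch.
\item Step 2: obtain $\wh\gamma_r$ by minimizing $\|\gamma\|_1$ over $(\gamma,v)\in\R^{p-1}\times\R^{p-1}$, subject to
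\begin{equation}\label{eq:program}
\|\wh J_{-r,r}-\wh J_{-r,-r}\gamma-\wh\Sigma_{-r,-r}v\|_\infty\le\frac{C_1\omega_N}{\sqrt{s_r}},\qquad
v^\top\wh\Sigma_{-r,-r}v\le C_1^2\omega_N^2.
\end{equation}
If the constraints are infeasible, return zero.
\end{itemize}

\begin{remark}
This is a Dantzig selector (Cand\`es and Tao, 2007) with an extra variable $v$ that absorbs the bias of the weights. It is convex even if some weights are negative. It stores $O(p^2)$ numbers, as ODL does, and its output does not depend on how the stream is divided into batches.
\end{remark}

\section{Asymptotic properties}\label{sec:theory}

\begin{assumption}\label{as}
For a fixed $K\ge2$:

(A1) $\|x\|_\infty\le K$ almost surely;

(A2) $x^\top\beta^0\in I$ and $|x_{-r}^\top\gamma_r^0|\le K$ almost surely;

(A3) the smallest eigenvalue of $\Sigma$ is at least $1/K$.
\end{assumption}

These are the conditions of Luo et al. (2021) for a canonical link, with the constants made explicit. Their smoothness condition holds because $I$ is compact in $(a_-,a_+)$. Their eigenvalue condition is equivalent to (A3) up to constants, because $v_-\Sigma\preceq J\preceq v_+\Sigma$. Let $\mP(s_0,s_r)$ be the set of laws of $(x,y)$ that satisfy Assumption~\ref{as} with $\|\beta^0\|_0\le s_0$ and $\|\gamma_r^0\|_0\le s_r$.

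\begin{theorem}\label{thm:upper}
There are constants $c_0,C_1,C$ with the following property. Suppose that $\sqrt{s_r}\,\omega_N\le c_0$. For every $s_0\le p$ and every law in $\mP(s_0,s_r)$, with probability at least $1-p^{-2}$,
\[
\|\wh\gamma_r-\gamma_r^0\|_2\le C\omega_N,\qquad \|\wh\gamma_r-\gamma_r^0\|_1\le C\sqrt{s_r}\,\omega_N.
\]
\end{theorem}

For nonsparse coefficients, keeping the raw data cannot improve these rates.

\begin{theorem}\label{thm:lower}
Suppose that $N$ exceeds an absolute constant, $s_0\ge N$, $p\ge N^4$ and $s_r\log p\le N$. For $k=1,2$ and every estimator $\check\gamma$ based on all $N$ observations,
\[
\sup_{P\in\mP(s_0,s_r)}P\Big[\|\check\gamma-\gamma_r^0\|_k\ge c\,s_r^{1/k-1/2}\min\{\omega_N,s_r^{-1/2}\}\Big]\ge\frac13.
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $N\to\infty$ with $s_0\ge N$, $p\ge N^4$ and $s_r^2\log p/N\to0$. An estimator with $\ell_1$ error $O_p(s_r\sqrt{\log p/N})$ uniformly over $\mP(s_0,s_r)$ exists if and only if there is a reduction function. If $\rho$ has finite support and there is no reduction function, then no estimator is uniformly consistent.
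\end{corollary}

We next evaluate $\omega$. The function $L$ extends analytically to the strip $a_-<\operatorname{Re}\zeta<a_+$. A zero $\zeta$ of $L$ is \emph{simple} if $L'(\zeta)\ne0$.

By a \emph{count family} we mean one in which $\rho$ is supported on the nonnegative integers and gives mass $\rho_k>0$ to each $k\ge0$. Shifting $y$ changes neither $V$ nor $\omega$, so this also covers zero-truncated counts. Put
\[
A(t)=\sum_{k\ge0}\rho_kt^k,\qquad t_\pm=e^{\theta_\pm},\qquad I^*=[t_-,t_+].
\]
When $t_+<1$, let $D=\{t\in\mathbb C:|t|<\sqrt{t_+}\}$. Let $h_0$ be the continuous function on $\overline D$ that is harmonic in $D\setminus I^*$, equals $0$ on $I^*$, and equals $1$ on $\partial D$. The Green function of $\mathbb C\setminus I^*$ with pole at infinity is
\[
h_\infty(t)=\operatorname{arcosh}\frac{|t-t_-|+|t-t_+|}{t_+-t_-}.
\]

\begin{theorem}\label{thm:zeros}
The following statements hold as $\delta\to0$.

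(a) For any family, suppose that $L$ has a simple zero in the strip
\[
(a_-+\theta_-)/2<\operatorname{Re}\zeta<(a_++\theta_+)/2.
\]
Then $\omega(\delta)\ge c_\sigma\delta^\sigma$ for some $\sigma<1$ and $c_\sigma>0$. If also $(a_-,a_+)=\R$, this holds for every $\sigma>0$.

(b) For a count family with $\rho_k^{1/k}\to1$,
\[
\omega(\delta)=\delta^{\sigma+o(1)},\qquad \sigma=\min\{h_0(\zeta):\zeta\in D\text{ is a simple zero of }A\},
\]
where $\sigma=1$ if there is no such zero. If $A$ has no simple zero in $\overline D$, then a reduction function exists.

(c) For a count family with $\log(1/\rho_k)\sim\alpha k\log k$, where $\alpha>0$, suppose that $A$ has a simple zero. Let $\sigma_\infty$ be the minimum of $h_\infty$ over the simple zeros. Then
\[
\log\frac1{\omega(\delta)}\sim\frac{2\sigma_\infty}{\alpha}\,\frac{\log(1/\delta)}{\log\log(1/\delta)}.
\]
\end{theorem}

\begin{remark}
The function $L(\theta)\E_\theta\varphi$ extends analytically to the strip in (a). Its target $LV=L''-(L')^2/L$ has a pole at each simple zero of $L$, but none at a multiple zero. In (b) and (c), the pole nearest to the range of the linear predictor, as measured by $h_0$ or $h_\infty$, sets the rate.
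\end{remark}

Our last result shows that the choice of summary also matters for sparse coefficients.

\begin{theorem}\label{thm:plugin}
Suppose that $0$ is interior to $I$ and $V'(0)\ne0$, as is possible in Poisson regression. There are constants $c,C_0$ with the following property. Let $n=\max_jn_j$, and assume that
\[
s_0\ge1,\quad p\ge\max(s_0+2,b,6),\quad n_1\ge\log p,\quad s_0\log p\le cn,\quad \lambda_j\ge C_0\sqrt{\log p/N_j}.
\]
Let $\check\gamma$ be any function of the covariates and of the summaries $\{\wh\beta^{(j)},\widetilde J^{(j)}\}_{j\le b}$ in \eqref{eq:odl}. Then
\[
\sup_{P\in\mP(s_0,1)}P\Big(\|\check\gamma-\gamma_r^0\|_2\ge c\sqrt{s_0\log p/n}\Big)\ge\frac13.
\]
\end{theorem}

\begin{remark}
Take two equal batches, $s_r=1$, $s_0\to\infty$ and $N/(s_0^2\log p)\to\infty$. For tuning constants of at least $C_0$, the bound in Theorem 2 of Luo et al. (2021, August version) then fails by a factor of order at least $\sqrt{s_0}$. Its proof does not account for the effect of the estimated weights on the nodewise score. For Poisson responses, Theorem~\ref{thm:upper} recovers that bound under the weaker condition $N\ge Cs_r^2\log p$. The example makes no claim about the asymptotic normality of ODL.
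\end{remark}

\section{Examples}\label{sec:examples}
All links below are canonical. Statements of impossibility refer to the range of Corollary~\ref{cor}.

\subsection{Divisible responses}
Suppose that $P_\theta$ is, for one value of $\theta$, the law of a sum $y=y_1+y_2$ of two independent and identically distributed variables. Exponential tilting gives such a representation for every $\theta$, and the conditional law of $(y_1,y_2)$ given $y$ does not depend on $\theta$. The summands have all moments. Hence
\[
\varphi(y)=\E\{(y_1-y_2)^2\mid y\}
\]
is a reduction function. This covers every infinitely divisible family.

For Poisson responses one can take $\varphi(y)=y$. For binomial responses with $m\ge2$ trials one can take $\varphi(y)=y(m-y)/(m-1)$; see Chen (2015). These models attain \eqref{eq:target} for every $s_0$. For one trial, $\E_\theta\varphi$ is affine in the mean while the variance is not, so uniform consistency is impossible.

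\subsection{Zero-truncated counts}
For the zero-truncated Poisson family, shifted by one, $\rho_k=1/(k+1)!$ and $A(t)=(e^t-1)/t$. The zeros are $2\pi\mathrm{i}j$ for integers $j\ne0$, and all are simple. Take $s_r=1$ and $p=N^4$. By Theorems~\ref{thm:upper}, \ref{thm:lower} and \ref{thm:zeros}(c), the minimax error is
\[
\exp\Big[-\{h_\infty(2\pi\mathrm{i})+o(1)\}\frac{\log N}{\log\log N}\Big].
\]
Deleting one value of the response thus changes the rate $\sqrt{\log N/N}$ into one slower than every power of $N$.

For the zero-truncated negative binomial family with known size $m>0$,
\[
A(t)=\{(1-t)^{-m}-1\}/t,\qquad |t|<1.
\]
Its zeros in the unit disc are $1-e^{2\pi\mathrm{i}j/m}$ for integers $0<|j|<m/6$. They are simple and have modulus $2\sin(\pi|j|/m)$. Theorem~\ref{thm:zeros}(b) gives three cases.
\begin{itemize}
\item If $m\le6$, then \eqref{eq:target} is attainable for every $I$.
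\item If $m>6$ and $t_+<4\sin^2(\pi/m)$, then \eqref{eq:target} is still attainable.
\item If $m>6$ and $t_+>4\sin^2(\pi/m)$, then $0<\sigma<1$. For fixed $s_r$, the minimax error is $(\log p/N)^{\sigma/2+o(1)}$.
\end{itemize}

The possible exponents fill an interval. Indeed, $A(t)=(t+a)/(1-t)$ with $0<a<\sqrt{t_+}$ gives $\sigma=h_0(-a)<1$. This is continuous in $a$ and tends to one as $a\to\sqrt{t_+}$.

\section{Discussion}\label{sec:discussion}
The projection bound of ODL can be made entirely free of $s_0$ precisely for families with a reduction function. For the other families, when $s_0\ge N$ and $p\ge N^4$, the loss is statistical and does not come from streaming.

Some questions remain. First, we have not determined the rate for $s_0<N$ in families without a reduction function, and we have not optimized the condition $p\ge N^4$. Second, our estimator uses $s_r$, $I$, $K$ and the dispersion, and we do not study adaptation to them. Third, our results concern the projection. A confidence interval for $\beta_r^0$ with a nonsparse coefficient would also require a replacement for the plug-in score.

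\section*{Appendix}
We prove the results in the order stated. The proof of Lemma~\ref{lem} comes last.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For small $c_0$, \eqref{eq:props} gives $\delta_N\le1$ and $\Phi:=\omega_N/\delta_N\ge c$. Put $e_i(\theta)=\E_\theta W_i-V(\theta)$. Since $\E_\theta\varphi_i^2\le C\|\varphi_i\|^2$, truncation changes the mean of $\varphi_i$ by at most $C\|\varphi_i\|\sqrt{\log p/i}\le C\delta_i\|\varphi_i\|$. By \eqref{eq:props}, for $i\le N$,
\[
\|\varphi_i\|\le C\Phi,\qquad \max_I|e_i|\le C\Phi\delta_i=C\omega_N\sqrt{N/i}.
\]
Both bounds also hold when $\varphi_i$ is a fixed reduction function. Therefore $\bar e=N^{-1}\sum_ie_i$ satisfies $\max_I|\bar e|\le C\omega_N$. For small $c_0$,
\begin{equation}\label{eq:curv}
\E\wh J=\E\{(V+\bar e)(x^\top\beta^0)\,xx^\top\}\succeq(v_-/2)\Sigma.
\end{equation}

Let $z_i=x_{ir}-x_{i,-r}^\top\gamma_r^0$ and $a_i=\bar e(x_i^\top\beta^0)z_i$. Then $|z_i|\le2K$ and $|a_i|\le C\omega_N$. The definition of $\gamma_r^0$ gives $\E\{V(x_i^\top\beta^0)z_ix_{i,-r}\}=0$. Hence the vector
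\[
Z=\frac1N\sum_i(W_iz_i-a_i)x_{i,-r}
\]
has mean zero. Every entry of $Z$, $\wh J$ and $\wh\Sigma$ is an average of independent variables with second moments at most $C\Phi^2$ and absolute values at most $C\Phi\sqrt{N/\log p}$. Put
\[
\mu=C_1\Phi\sqrt{\log p/N}=C_1\omega_N/\sqrt{s_r}.
\]
For large $C_1$, Bernstein's inequality and a union bound show that, with probability at least $1-p^{-2}$,
\[
\max\{\|Z\|_\infty,\ \|\wh J-\E\wh J\|_\infty,\ \|\wh\Sigma-\Sigma\|_\infty\}\le\mu.
\]
We work on this event.

Let $X_{-r}$ have rows $x_{i,-r}^\top$. Choose $v^0$ so that $X_{-r}v^0$ is the orthogonal projection of $a=(a_i)$ on the column space of $X_{-r}$. Then
\[
\wh\Sigma_{-r,-r}v^0=X_{-r}^\top a/N,\qquad (v^0)^\top\wh\Sigma_{-r,-r}v^0\le\|a\|_2^2/N\le C_1^2\omega_N^2.
\]
Thus $(\gamma_r^0,v^0)$ satisfies \eqref{eq:program}, and $\|\wh\gamma_r\|_1\le\|\gamma_r^0\|_1$. With $\Delta=\wh\gamma_r-\gamma_r^0$ and $d=(\Delta^\top\Sigma_{-r,-r}\Delta)^{1/2}$, it follows that
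\[
\|\Delta\|_1\le2\sqrt{s_r}\|\Delta\|_2\le2\sqrt{Ks_r}\,d.
\]
For small $c_0$ we then have $\mu\|\Delta\|_1^2\le4KC_1c_0d^2\le\min(1,v_-/4)d^2$. By \eqref{eq:curv},
\[
\Delta^\top\wh J_{-r,-r}\Delta\ge v_-d^2/4,\qquad \Delta^\top\wh\Sigma_{-r,-r}\Delta\le2d^2.
\]
Subtract the residual vectors in \eqref{eq:program} at the two feasible points, multiply by $\Delta$, and apply the Cauchy--Schwarz inequality. This gives
\[
v_-d^2/4\le2\mu\|\Delta\|_1+2C_1\omega_N(\Delta^\top\wh\Sigma_{-r,-r}\Delta)^{1/2}\le C\omega_Nd.
\]
So $d\le C\omega_N$, and both bounds follow.
\end{proof}

The lower bound uses the following lemma twice, once to hide the support of $\beta^0$ and once to hide that of $\gamma_r^0$. Suppose $sq$ coordinates are divided into $s$ blocks of size $q$. A \emph{transversal} is a set containing one coordinate from each block.

\begin{lemma}\label{lem}
Under $Q$, let $w$ be uniform on $\{-1,1\}^{sq}$ and independent of a random element $U$. For each transversal $S$, let $Q_S$ have density $f_S=f(U,\sum_{k\in S}w_k)$ with respect to $Q$, where $0\le f\le M$ and $\E_Q(f_S\mid U)=1$. Put $\kappa=\min\{\operatorname{Var}_Q(f_S),2\log M\}$. For a uniformly chosen transversal,
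\[
1+\chi^2(\E_SQ_S^N,Q^N)\le\exp\{(s/q)e^{N\kappa/s}\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\delta=\delta_N\le1$, $\ell=\lfloor\sqrt{N-1}\rfloor$, $s=\ell^2$ and $q=\lfloor p/(3N)\rfloor$.

\smallskip\noindent\textbf{Step 1: a least favorable signed measure.}
Write $I=[\theta_c-B,\theta_c+B]$, and define the grid
\[
I_\ell=\{\theta_c+Bk/\ell:k=-\ell,-\ell+2,\dots,\ell\}.
\]
Let $\bias_\ell$ and $\omega^{(\ell)}$ be defined by \eqref{eq:omega} with the maximum restricted to $I_\ell$. The mesh is at most $CN^{-1/2}\le C\delta$. Also,
\[
\Big|\frac{d}{d\theta}\E_\theta\varphi\Big|=|\operatorname{Cov}_\theta(\varphi,y)|\le C\|\varphi\|.
\]
Hence $\bias(\varphi)\le\bias_\ell(\varphi)+C\delta(1+\|\varphi\|)$. Since $v_-\le\bias_\ell(\varphi)+C\|\varphi\|$ and $\delta\le1$, we conclude that $\omega(\delta)\le C\omega^{(\ell)}(\delta)$.

For a signed measure $\nu$ on $I_\ell$, let $P_\nu=\int P_\theta\,\nu(d\theta)$ and $p_\nu=dP_\nu/d\bar P$. Then
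\begin{align*}
\omega^{(\ell)}(\delta)&=\inf_\varphi\max_{\|\nu\|_1\le1}\{\nu(V)-\langle\varphi,p_\nu\rangle+\delta\|\varphi\|\}\\
&=\max\{\nu(V):\|\nu\|_1\le1,\ \|p_\nu\|\le\delta\}.
\end{align*}
The minimax theorem applies because $\nu$ ranges over a compact convex set, and the expression is continuous, affine in $\nu$ and convex in $\varphi$.

Let $\nu^*$ be a maximizer. For a small constant $c_1\le v_-$, we can choose $\nu=t\nu^*$ with $0<t\le1/3$ such that
\begin{equation}\label{eq:nu}
\nu(V)=c_1\min\{\omega_N,s_r^{-1/2}\}.
\end{equation}
Let $\Pi$ be the probability measure obtained by adding mass $1/4$ at each endpoint of $I$ to $|\nu^*|/(2\|\nu^*\|_1)$. Then $|\nu|\le\Pi$ and $P_\Pi\ge\bar P/2$. The function $\eta=dP_\nu/dP_\Pi$ therefore satisfies
\begin{equation}\label{eq:eta}
|\eta|\le1,\qquad \int\eta^2dP_\Pi\le2\|p_\nu\|^2\le\delta^2/4.
\end{equation}

\smallskip\noindent\textbf{Step 2: the models.}
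Let $u\in\{-1,1\}^{s_rq}$ and $w\in\{-1,1\}^{sq}$, and let $T$ and $S$ be transversals of their respective coordinates. Put $\xi_T(u)=\operatorname{sign}(\sum_{k\in T}u_k)$, with $\operatorname{sign}(0)=0$. Define $P_{S,T}$ as follows.
\begin{itemize}
\item Draw $(u,\theta)$ with probability $2^{-s_rq}[\Pi(\{\theta\})+\xi_T(u)\nu(\{\theta\})]$. These numbers are nonnegative, and they sum to one because $\xi_T$ is odd.
\item Given $(u,\theta)$, draw $w$ uniformly subject to $\theta_c+(B/\ell)\sum_{k\in S}w_k=\theta$. This is possible because $s$ and $\ell$ have the same parity.
\item Given $(u,\theta,w)$, draw $y$ from $P_\theta$.
\item Draw an independent random sign $x_r$. Let $x_{-r}$ consist of $(x_ru,1,w)$, followed by enough independent random signs to bring the dimension of $x$ to $p$.
\end{itemize}
The last step is possible because $2+(s+s_r)q\le2+2p/3\le p$. Define $P_{S,0}$ in the same way with $\xi_T$ replaced by zero.

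In all these models $\theta=x^\top\beta^0\in I$, where $\|\beta^0\|_0\le s+1\le N$. Moreover, $y\mid x\sim P_\theta$ and $\|x\|_\infty=1$.

\smallskip\noindent\textbf{Step 3: the projection and the eigenvalues.}
Averaging over $x_r$ shows that $\Sigma$ and $J$ are block diagonal, with $(x_r,x_ru)$ forming one block. Let $a=s_r^{-1}\E|\sum_{k\in T}u_k|$, computed for uniform $u$. The second and fourth moments of this sum give $(3s_r)^{-1/2}\le a\le s_r^{-1/2}$. Since $\xi_T$ is odd, every function $f$ satisfies, under $P_{S,T}$,
\begin{equation}\label{eq:moments}
\E f(\theta)=\Pi(f),\qquad \E\{f(\theta)u\}=a\,\nu(f)\mathbf 1_T,\qquad \E\{f(\theta)uu^\top\}=\Pi(f)\,\mathrm{Id}.
\end{equation}
Take $f=V$. Then $\gamma_r^0$ equals $a\nu(V)/\Pi(V)$ on the coordinates $x_ru_k$ with $k\in T$, and it vanishes elsewhere. By \eqref{eq:nu},
\begin{equation}\label{eq:sep}
\|\gamma_r^0\|_2\ge c\min\{\omega_N,s_r^{-1/2}\},\qquad \|\gamma_r^0\|_1=\sqrt{s_r}\|\gamma_r^0\|_2\le1.
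\end{equation}
These norms do not depend on $(S,T)$. Under $P_{S,0}$ we have $\gamma_r^0=0$. Thus (A2) holds in all the models.

Taking $f=1$ in \eqref{eq:moments} shows that the first block of $\Sigma$ has eigenvalues at least $1-\|\nu\|_1\ge2/3$. Under $P_{S,0}$ this block is the identity. In the remaining block only $(1,w_S)$ needs attention, because the other coordinates are independent random signs.

Put $\bar w=\ell^{-1}\sum_{k\in S}w_k\in[-1,1]$. If $v\perp\mathbf 1$, exchangeability gives $\E(v^\top w_S\mid\bar w)=0$ and
\[
\E(v^\top w_S)^2=\frac{s-\E\bar w^2}{s-1}\|v\|_2^2\ge\|v\|_2^2.
\]
Each of the values $\bar w=\pm1$ has probability at least $1/4$, so $\E(b_1+b_2\bar w)^2\ge(b_1^2+b_2^2)/2$. Since $\mathbf 1/\ell$ is a unit vector, $\Sigma\succeq\mathrm{Id}/2$. All the models therefore belong to $\mP(s_0,s_r)$.

\smallskip\noindent\textbf{Step 4: the two mixtures are close.}
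It suffices to compare the laws of $(u,w,y)$. Let $Q_T$ retain the law of $(u,y)$ under $P_{S,T}$, which does not depend on $S$, and make $w$ independent and uniform. Define $Q_0$ from $P_{S,0}$ in the same way.

Given $(u,y)$, the density of $w$ under $P_{S,T}$ relative to the uniform law is the conditional probability of its value of $\sum_{k\in S}w_k$, divided by the uniform probability of that value. By Stirling's formula, each value in $\{-\ell,-\ell+2,\dots,\ell\}$ has uniform probability at least $c/\ell$, with $c$ absolute. Lemma~\ref{lem} thus applies with $U=(u,y)$ and $M=\ell/c$. Since $N/s\to1$, for large $N$ we have
\[
(s/q)M^{2N/s}\le(4N^2/p)N^{3/2}\le4N^{-1/2}.
\]
So the total variation distance between $\E_SP_{S,T}^N$ and $Q_T^N$ is $O(N^{-1/4})$, uniformly in $T$. The same holds for $\E_SP_{S,0}^N$ and $Q_0^N$.

Next, $dQ_T/dQ_0=1+\xi_T(u)\eta(y)$. Apply Lemma~\ref{lem} to the vector $u$, with $U=(w,y)$. By \eqref{eq:eta}, $\kappa\le s_r\log p/(4N)$. Therefore
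\[
(s_r/q)e^{N\kappa/s_r}\le4N^2p^{-3/4}\le4/N.
\]
Combining the three comparisons, the total variation distance between $\E_{S,T}P_{S,T}^N$ and $\E_SP_{S,0}^N$ is at most $1/3$ for large $N$.

Let $d_k$ be the common value of $\|\gamma_r^0\|_k$ under the models $P_{S,T}$. The two error probabilities of the test $1\{\|\check\gamma\|_k\ge d_k/2\}$ sum to at least $2/3$. Either error implies $\|\check\gamma-\gamma_r^0\|_k\ge d_k/2$. The result now follows from \eqref{eq:sep}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
A reduction function gives $\omega(\delta)\le C\delta$, and Theorem~\ref{thm:upper} applies.

Conversely, suppose that $\omega(\delta)/\delta$ stays bounded as $\delta\to0$. Then there is a bounded sequence in $L_2(\bar P)$ whose biases tend to zero. Any weak subsequential limit is a reduction function, because $dP_\theta/d\bar P\in L_2(\bar P)$. So if there is no reduction function, \eqref{eq:props} gives $\omega(\delta)/\delta\to\infty$. The $\ell_1$ bound of Theorem~\ref{thm:lower}, divided by $\sqrt{s_r}\delta_N$, then tends to infinity.

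For finite support, the functions $\theta\mapsto\E_\theta\varphi$ form a finite-dimensional, and hence closed, subspace of $C(I)$. If $V$ lies outside it, then $\inf_\delta\omega(\delta)>0$. Apply Theorem~\ref{thm:lower} to $\mP(s_0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zeros}]
Let $\delta<1$ and $\Lambda=\log(1/\delta)$.

\smallskip\noindent\textbf{Part (a).}
For $\varphi\in L_2(\bar P)$, put $F(\zeta)=\int\varphi(y)e^{\zeta y}\rho(dy)$. By the Cauchy--Schwarz inequality,
\[
|F(\zeta)|^2\le C\|\varphi\|^2\Big\{\int_{y\ge0}e^{(2\operatorname{Re}\zeta-\theta_+)y}\rho(dy)+\int_{y<0}e^{(2\operatorname{Re}\zeta-\theta_-)y}\rho(dy)\Big\}.
\]
The integrals are locally bounded in the stated strip. So $F$ is analytic there, as is
\[
G=LF-LL''+(L')^2.
\]
On $I$ we have $G=L^2(\E_\theta\varphi-V)$. At a simple zero $\zeta_0$ we have $G(\zeta_0)=L'(\zeta_0)^2\ne0$, whatever $\varphi$ is.

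Let $\Omega$ be a bounded domain that contains $I$ and $\zeta_0$ and has its closure in the strip. Choose $M\ge1$ such that $|G|\le M(1+\|\varphi\|)$ on $\partial\Omega$ for every $\varphi$. Let $h$ be continuous on $\overline\Omega$, harmonic in $\Omega\setminus I$, zero on $I$, and at least one on $\partial\Omega$.

Take $\varphi$ with $\bias(\varphi)+\delta\|\varphi\|\le2\omega(\delta)$. By \eqref{eq:props}, $|G|\le C\omega(\delta)$ on $I$ and $|G|\le C\omega(\delta)M/\delta$ on $\partial\Omega$. The maximum principle for the subharmonic function $\log|G|-h\log(M/\delta)$ gives
\begin{equation}\label{eq:two}
\omega(\delta)\ge c\,(\delta/M)^{h(\zeta_0)},
\end{equation}
with $c$ independent of $\Omega$.

For the first assertion, take $\Omega$ to be a rectangle and $h=1$ on $\partial\Omega$. Then $h(\zeta_0)<1$ by the strong maximum principle. If $(a_-,a_+)=\R$, take a disc of radius $R$. Let $h$ be the Green function of $\mathbb C\setminus I$ with pole at infinity, divided by its minimum on $|\zeta|=R$. That minimum is asymptotic to $\log R$, so $h(\zeta_0)$ can be made arbitrarily small.

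\smallskip\noindent\textbf{Count families.}
We now use the variable $t=e^\theta$ and write $\partial=t\,d/dt$. With $f_k=\varphi(k)\rho_k$, put
\[
F(t)=\sum_kf_kt^k,\qquad H=\partial^2A-(\partial A)^2/A.
\]
Then $\E_\theta\varphi=F/A$ and $V=H/A$. Consequently,
\begin{equation}\label{eq:count}
\bias(\varphi)\asymp\max_{I^*}|F-H|,\quad
\|\varphi\|^2\asymp\sum_k\frac{f_k^2t_+^k}{\rho_k},\quad
|F(t)|\le C\|\varphi\|A(|t|^2/t_+)^{1/2}.
\end{equation}
Since $A(0)>0$, the poles of $H$ are exactly the simple zeros of $A$. None lies on $I^*$. The function $G=A(F-H)$ equals $(\partial A)^2\ne0$ at each of them. Thus \eqref{eq:two} also holds in the $t$-plane, with $I^*$ in place of $I$, for any domain $\Omega$ near whose closure $A$ and all the functions $F$ are analytic.

\smallskip\noindent\textbf{Part (b), lower bound.}
If $\sigma=1$, use \eqref{eq:props}. Otherwise let $\zeta_0$ attain $\sigma$. By \eqref{eq:count}, $F$ is analytic in $D$. Apply \eqref{eq:two} on the disc of radius $R<\sqrt{t_+}$ with $h=h_0/\min_{|t|=R}h_0$. As $R\uparrow\sqrt{t_+}$, we have $h(\zeta_0)\to\sigma$. Hence $\omega(\delta)\ge\delta^{\sigma+o(1)}$.

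\smallskip\noindent\textbf{Part (b), upper bound.}
Cauchy's estimates, \eqref{eq:count} and $\rho_k^{1/k}\to1$ show that, for $R>\sqrt{t_+}$ and $F$ analytic near $\{|t|\le R\}$,
\begin{equation}\label{eq:cauchy}
\|\varphi\|\le C_R\max_{|t|=R}|F(t)|.
\end{equation}
If there is no simple zero in $\overline D$, we may take $F=H$. This gives a reduction function.

In general, fix $0<\epsilon<\sigma/4$. Constants in the rest of this part may depend on $\epsilon$. For $a\in I^*$, let
\[
b_a(t)=\frac{\sqrt{t_+}\,(t-a)}{t_+-at}.
\]
This function is analytic in $|t|<1$ and has modulus one on $\partial D$. Moreover, $-\log|b_a|$ is the Green function of $D$ with pole $a$.

The function $1-h_0$ is superharmonic in $D$, harmonic off $I^*$, and zero on $\partial D$. By the Riesz decomposition theorem (Ransford, 1995), it is the Green potential of a finite positive measure on $I^*$. That is, for some $\kappa>0$ and a probability measure $\pi$ on $I^*$,
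\[
h_0-1=\kappa\int\log|b_a|\,\pi(da).
\]
For each $n$, choose $n$ points of $I^*$ so that their empirical distributions converge weakly to $\pi$. Let $B_n$ be the product of the corresponding functions $b_a$. Then $(\kappa/n)\log|B_n|\to h_0-1$ uniformly on compact subsets of $D\setminus I^*$.

The function $H$ is analytic on the open set $\{h_0<\sigma\}$. Choose a cycle $\Gamma$ in $\{\sigma-\epsilon<h_0<\sigma\}$ for which Cauchy's formula for $H$ holds on the compact set $\{h_0\le\sigma-\epsilon\}$. Choose $R\in(\sqrt{t_+},1)$ such that $|b_a|\le e^{\epsilon/\kappa}$ on $|t|=R$ for all $a\in I^*$. For large $n$,
\[
\frac\kappa n\log|B_n|\quad
\begin{cases}
\le-1+2\epsilon&\text{on }I^*,\\
\ge\sigma-1-2\epsilon&\text{on }\Gamma,\\
\le\epsilon&\text{on }|t|=R.
\end{cases}
\]
The first line follows from the maximum principle on $\{h_0\le\epsilon\}$. Define
\[
F_n(t)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{H(\zeta)}{\zeta-t}\Big\{1-\frac{B_n(t)}{B_n(\zeta)}\Big\}d\zeta.
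\]
The singularity at $t=\zeta$ is removable, so $F_n$ is analytic in $|t|<1$. Cauchy's formula and the three bounds give
\[
\max_{I^*}|F_n-H|\le Ce^{-n(\sigma-4\epsilon)/\kappa},\qquad
\max_{|t|=R}|F_n|\le Ce^{n(1-\sigma+3\epsilon)/\kappa}.
\]
Replacing $F_n(t)$ by $\{F_n(t)+\overline{F_n(\bar t)}\}/2$ makes its coefficients real and preserves both bounds. Take $n=\lceil\kappa\Lambda\rceil$. By \eqref{eq:count} and \eqref{eq:cauchy}, $\omega(\delta)\le C\delta^{\sigma-4\epsilon}$. Since $\epsilon$ is arbitrary, (b) follows.

\smallskip\noindent\textbf{Part (c).}
Fix a small $\epsilon>0$. The coefficient condition implies that $A$, $\partial A$ and $\partial^2A$ are entire of order $1/\alpha$. By \eqref{eq:count}, on the disc of radius $R$ we may take $\log M\le R^{2/\alpha+o(1)}$ in \eqref{eq:two}. Choose $R=\Lambda^{\alpha/2-\epsilon}$ and $h=h_\infty/\min_{|t|=R}h_\infty$, and let $\zeta_0$ attain $\sigma_\infty$. Then $\log M=o(\Lambda)$, and
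\[
\log\frac1{\omega(\delta)}\le\{1+o(1)\}\frac{\sigma_\infty\Lambda}{(\alpha/2-\epsilon)\log\Lambda}.
\]

For the other direction, $H$ is analytic in the ellipse $\{h_\infty<\sigma_\infty\}$. Bernstein's approximation theorem gives real polynomials $F_n$ of degree at most $n$ with
\[
\max_{I^*}|F_n-H|\le e^{-n\{\sigma_\infty-o(1)\}}.
\]
Bernstein's lemma states that $|F_n|\le e^{nh_\infty}\max_{I^*}|F_n|$ on $\mathbb C$. Both results are in Ransford (1995). Cauchy's estimates on the unit circle then bound the coefficients of $F_n$ by $C^n$. By \eqref{eq:count}, the corresponding weight satisfies $\log\|\varphi\|\le\{\alpha/2+o(1)\}n\log n$.

Take $n=\lfloor(2/\alpha-\epsilon)\Lambda/\log\Lambda\rfloor$. Then $\delta\|\varphi\|\le\exp[-\{\alpha\epsilon/2-o(1)\}\Lambda]$, which is negligible relative to the bound on the bias. Hence
\[
\log\frac1{\omega(\delta)}\ge\{1-o(1)\}(2/\alpha-\epsilon)\frac{\sigma_\infty\Lambda}{\log\Lambda}.
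\]
Letting $\epsilon\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plugin}]
Let $\ell=\lfloor\sqrt{s_0}\rfloor$ and $\epsilon=\ell\sqrt{\log p/n}$. Let $w$ be uniform on the vectors in $\{-1,1\}^{\ell^2}$ with sum $\ell$. Exchangeability gives $\E w_k=1/\ell$ and $\E(ww^\top)=\mathrm{Id}$. Take independent random signs $x_r$ and $\xi$. Let $x_{-r}$ consist of $(x_r\xi,\xi w)$, followed by independent random signs. Then $\Sigma=\mathrm{Id}$.

Consider the two coefficient vectors that equal $\pm\epsilon/\ell$ on the block $\xi w$ and vanish elsewhere. Their linear predictors are $\pm\epsilon\xi$, which lie in $I$ when $\epsilon$ is small. The pair $(x_r,x_r\xi)$ forms a diagonal block of $J$. So the only nonzero entry of $\gamma_r^0$ is $\pm d$, where
\[
d=\frac{V(\epsilon)-V(-\epsilon)}{V(\epsilon)+V(-\epsilon)}.
\]
Since $V'(0)\ne0$, we have $c\epsilon\le|d|\le1$ for small $\epsilon$. Both laws belong to $\mP(s_0,1)$, and they have the same covariate distribution.

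Under either law, $|\E[x_k\{y-g(0)\}]|\le v_+\epsilon/\ell=v_+\sqrt{\log p/n}$ for every $k$. These variables are uniformly subexponential. Bernstein's inequality, with $b\le p$ and $N_j\ge\log p$, shows that with probability at least $1-1/p$,
\[
\Big\|\sum_{i\in\mD_j}x_i\{y_i-g(0)\}\Big\|_\infty\le C\sqrt{N_j\log p}<N_j\lambda_j\qquad\text{for all }j\le b,
\]
provided that $C_0>C$.

If $j=1$ or $\wh\beta^{(j-1)}=0$, the quadratic term in \eqref{eq:odl} has zero gradient at the origin. Convexity and the strict inequality above then make zero the unique minimizer. By induction, on this event,
\[
\wh\beta^{(j)}=0,\qquad \widetilde J^{(j)}=V(0)\sum_{i\le N_j}x_ix_i^\top\qquad\text{for all }j\le b.
\]
Thus, outside an event of probability at most $1/p$, $\check\gamma$ is the same function of the covariates under both laws. Every value of that function is at distance at least $|d|$ from one of the two projections. Under one of the laws, the error is therefore at least $|d|$ with probability at least $1/2-1/p\ge1/3$.
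\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem}]
Given $U$, the function $f_S$ is symmetric in $w_S$ and has mean one. Its Fourier expansion therefore has the form
\[
f_S=\sum_{d=0}^sa_d(U)\sum_{R\subseteq S,\,|R|=d}\ \prod_{k\in R}w_k,\qquad a_0=1.
\]
Let $j=|S\cap S'|$ and $\tau=j/s$. Orthogonality and $\binom jd\le\tau^d\binom sd$ give
\begin{equation}\label{eq:kernel}
\E_Q(f_Sf_{S'}\mid U)=\sum_d\binom jda_d(U)^2\le\sum_d\tau^d\binom sda_d(U)^2.
\end{equation}
The expectation of the right side is at most $1+\tau\operatorname{Var}_Q(f_S)$.

The hypercontractive inequality (Bonami, 1970; O'Donnell, 2014) states that a function $f$ on the uniform cube, with Fourier coefficients $\wh f(R)$, satisfies
\[
\sum_R\tau^{|R|}\wh f(R)^2\le(\E|f|^{1+\tau})^{2/(1+\tau)},\qquad 0\le\tau\le1.
\]
We have $\E_Q(f_S^{1+\tau}\mid U)\le M^\tau$ and $M\ge1$. So the right side of \eqref{eq:kernel} is also at most $M^{2\tau}$. The two bounds together give $\E_Q(f_Sf_{S'})\le e^{\kappa j/s}$.

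For independent uniform transversals, $j$ is binomial with parameters $s$ and $1/q$. Hence
\begin{align*}
1+\chi^2(\E_SQ_S^N,Q^N)&=\E_{S,S'}\{\E_Q(f_Sf_{S'})\}^N\\
&\le(1+q^{-1}e^{N\kappa/s})^s\le\exp\{(s/q)e^{N\kappa/s}\}.\qedhere
\end{align*}
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bonami, A. (1970). \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. {\it Ann. Inst. Fourier} 20, 335--402.

Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. {\it Ann. Statist.} 50, 615--639.

Cand\`es, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. {\it Ann. Statist.} 35, 2313--2351.

Chen, X. (2015). Reduction functions for the variance function of one-parameter natural exponential family. In arXiv:1510.03966.

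Chen, X. and Storey, J. D. (2015). Consistent estimation of low-dimensional latent structure in high-dimensional data. arXiv:1510.03497.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. {\it Proc. FOCS}.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II and III. {\it Ann. Statist.} 19, 633--701.

Gao, J., Peng, L., Guo, X. and Lian, H. (2026). Renewable lasso without batch-number constraints: a gradient-enhanced approach. arXiv:2606.11738.

Ham, D., Yu, M. and Jacobson, T. (2026). Large-scale linear hypothesis testing for high-dimensional online M-estimation. arXiv:2610.07418.

Han, R., Luo, L., Luo, Y., Lin, Y. and Huang, J. (2024). Adaptive debiased lasso in high-dimensional generalized linear models with streaming data. arXiv:2405.18284.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. {\it Electron. J. Stat.} 4, 1476--1526.

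Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. {\it Ann. Statist.} 37, 2278--2300.

Luo, L., Han, R., Lin, Y. and Huang, J. (2021). Statistical inference in high-dimensional generalized linear models with streaming data. arXiv:2108.04437, version of August 2021.

Luo, L. and Song, P. X.-K. (2020). Renewable estimation and incremental inference in generalized linear models with streaming data sets. {\it J. R. Stat. Soc. B} 82, 69--97.

Ning, Y. and Liu, H. (2017). A general theory of hypothesis tests and confidence regions for sparse high dimensional models. {\it Ann. Statist.} 45, 158--195.

O'Donnell, R. (2014). {\it Analysis of Boolean Functions}. Cambridge University Press.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. {\it Proc. COLT}.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

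Ransford, T. (1995). {\it Potential Theory in the Complex Plane}. Cambridge University Press.

van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. {\it Ann. Statist.} 42, 1166--1202.

van der Vaart, A. (1991). On differentiable functionals. {\it Ann. Statist.} 19, 178--204.

Walsh, J. L. (1938). On interpolation and approximation by functions analytic and bounded in a given region. {\it Proc. Natl. Acad. Sci. USA} 24, 477--486.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. {\it J. R. Stat. Soc. B} 76, 217--242.

\endgroup
\end{document}
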